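# A Two-Square Proof of the Convex Feasible Set Theorem for the Angle of Attack Constraint in Rocket Powered Landing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**
The main result of Xie, Zhang, Zhou and Tang is that a linearization plus a diagonal quadratic term defines a convex subset of the angle of attack (AOA) constraint. Their proof smooths the constraint, computes a $6\times6$ Hessian and bounds its eigenvalues. We obtain such a subset by adding two squares to the constraint function. For every reference with nonzero velocity and thrust, this gives a diagonal matrix in closed form that is valid on all of $\mathbb R^6$. The new set contains the earlier one when the AOA limit is at most $90^\circ$ and the earlier matrix is computed from bounds on speed and thrust. We also give short proofs of their smoothed statements, on any compact convex domain, and of their theorem that fixed points with a strictly feasible subproblem are Karush–Kuhn–Tucker (KKT) points. Their separate claim that the thrust relaxation is always lossless is shown to be false.

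**INDEX TERMS**
Angle of attack, convex inner approximation, quadratic majorant, powered landing.

## I. INTRODUCTION

A landing rocket must keep its thrust close to the direction opposite to its velocity. In the landing site frame both vectors are unknowns, so this AOA constraint is nonconvex. Linearizing it can admit infeasible points. A planner based on convex programming therefore benefits from a convex set that lies inside the constraint and follows it to first order.

Several tools address this kind of difficulty. Lossless convexification treats the lower thrust bound [2], also in the presence of a pointing constraint with a fixed axis [3]. Successive inner approximation goes back to Marks and Wright [4], and Liu et al. [5] developed the convex feasible set (CFS) method for motion planning. Park et al. [6] instead project directly onto a nonconvex angle constraint.

The closest work is that of Xie et al. [1], whose main contribution is a CFS for the AOA constraint (their Propositions 1 and 2). They multiply the constraint by a weight of degree eight, compute the Hessian of the product, and obtain a concave function through a diagonal shift based on the Gersgorin theorem. Such shifts also appear in the αBB method [7]. The resulting matrix is large, so their computations use an estimate for which they give no proof.

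Here the CFS follows from one identity, Eq. (8), which needs no smoothing, eigenvalue estimate or bounded domain. Each of its two squares is a known device. One is the weighted arithmetic–geometric mean bound used by Beck et al. [8]. The other comes from the convex–concave splitting of a bilinear term, as used by Tran Dinh et al. [9]. Our observation is that, for the AOA constraint, the two together cancel every cross term. We are not aware of an earlier use of this combination for the constraint.

Sec. II fixes the problem. Sec. III proves the main result, relates it to the exact statements of [1], and examines the thrust relaxation. Sec. IV treats fixed points of the iteration. Sec. V gives a counterexample to losslessness, and Sec. VI concludes. The proof of the main result, Proposition 1, uses none of the later material.

## II. PROBLEM DESCRIPTION

Let $r,v,T\in\mathbb R^3$ be the position, velocity and thrust, $m$ the mass, and $e$ the upward unit vector. Let $\alpha,\beta,g_0>0$ be the fuel, drag and gravity constants. For the AOA limit $\eta_{\max}$, put

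$$c=\cos\eta_{\max},\qquad k=1+|c|.$$

The landing problem of [1] has free final time and reads as follows.

**P1:** minimize $J=\int_0^{t_f}\|T\|\,dt$ subject to

$$\dot r=v,\qquad \dot v=\frac{T-\beta\|v\|v}{m}-g_0e,\qquad \dot m=-\alpha\|T\|, \tag{1}$$

$$(r,v,m)(0)=(r_0,v_0,m_0),\qquad r(t_f)=v(t_f)=0,\qquad m(t_f)\ge m_{dry}>0, \tag{2}$$

$$0<T_{\min}\le\|T\|\le T_{\max}, \tag{3}$$

$$f(v,T):=v^\top T+c\|v\|\|T\|\le0. \tag{4}$$

Controls are measurable, so the condition of [1] on $T$ at the single instant $t_f$ has no effect in continuous time.

Write $\xi=(v,T)$ and $\Omega=\{\xi:f(\xi)\le0\}$. Fix a reference $\xi_r=(v_r,T_r)$, feasible or not, and put $\Delta\xi=(\Delta v,\Delta T)=\xi-\xi_r$. For a function $F$ differentiable at $\xi_r$ and a symmetric matrix $A$, define

$$Q[F,A](\xi)=F(\xi_r)+\nabla F(\xi_r)^\top\Delta\xi+\tfrac12\Delta\xi^\top A\,\Delta\xi. \tag{5}$$

The aim is to find a nonnegative diagonal matrix for which the convex inequality $Q\le0$ implies (4).

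## III. CONVEXIFICATION

### A. CONVEX FEASIBLE SET FOR THE AOA CONSTRAINT

#### 1) CONSTRUCTION BY TWO SQUARES

**Proposition 1:** Let $v_r\ne0$ and $T_r\ne0$, and set

$$\lambda=\|T_r\|/\|v_r\|,\qquad E=k\,\mathrm{diag}(\lambda I_3,\ \lambda^{-1}I_3). \tag{6}$$

Then $f\le Q[f,E]$ on $\mathbb R^6$. Consequently

$$\Lambda=\{\xi:Q[f,E](\xi)\le0\} \tag{7}$$

is a convex subset of $\Omega$, and it contains $\xi_r$ whenever $\xi_r\in\Omega$.

**Proof:** The change of variables $(v,T)\mapsto(\sqrt\lambda\,v,\,T/\sqrt\lambda)$ preserves $f$, so we may assume $\|v_r\|=\|T_r\|$ and $E=kI_6$. With $d=v_r-T_r$, expanding the squares gives

$$f(\xi)+\frac12\|v-T-d\|^2+\frac c2\big(\|v\|-\|T\|\big)^2=\frac{1+c}2\|\xi\|^2-d^\top(v-T)+\frac12\|d\|^2. \tag{8}$$

Both squares on the left vanish at $\xi_r$, together with their gradients. The quadratic polynomial on the right therefore has the same value and gradient as $f$ at $\xi_r$, so it equals $Q[f,(1+c)I_6]$. For $c\ge0$ this proves the claim.

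For an obtuse limit, $c<0$, use $(\|v\|-\|T\|)^2\le(\|\Delta v\|+\|\Delta T\|)^2\le2\|\Delta\xi\|^2$ in (8). This gives $f\le Q[f,(1+c)I_6]+|c|\|\Delta\xi\|^2=Q[f,kI_6]$. ∎

For $c\ge0$, the factor $k$ in the bound $f\le Q[f,E]$ cannot be lowered. Indeed, both squares in (8) vanish when $\Delta v=\Delta T$ is orthogonal to $v_r$ and $T_r$.

#### 2) RELATION TO THE SMOOTHED FORMULATION

We now check that nothing in Propositions 1 and 2 of [1] is lost. They are stated for

$$\tilde f=\|v\|^4\|T\|^4f,$$

which also satisfies $\{\tilde f\le0\}=\Omega$. Let $H$ be the Hessian of $\tilde f$, and let $D$ be a compact convex set containing $\xi_r$. The diagonal matrix $G$ and the set of [1] are

$$G_{ii}=\max\Big\{0,\ \max_{D}\Big(H_{ii}+\sum_{j\ne i}|H_{ij}|\Big)\Big\},\qquad \tilde\Lambda=\{\xi:Q[\tilde f,G](\xi)\le0\}. \tag{9}$$

The bounded domain is implicit in [1]. It is needed because $H$ is homogeneous of degree eight.

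Part (a) below consists of the two statements of [1], and its proof is the standard diagonal dominance argument. Part (b) shows that, for the usual domains, Proposition 1 is the stronger result.

**Proposition 2:**

(a) The matrix $G$ is finite, the function $\tilde f-\frac12\Delta\xi^\top G\Delta\xi$ is concave on $D$, and $\tilde\Lambda\cap D\subseteq\Omega$.

(b) Suppose that $c\ge0$, that $v_r,T_r\ne0$, and that $D=\{\|v\|\le v_{\max},\ \|T\|\le T_{\max}\}$. Then $\tilde\Lambda\subseteq\Lambda$. In particular, all of $\tilde\Lambda$ lies in $\Omega$, including any part outside $D$.

**Proof:** (a) With the polynomial $\rho=\|v\|^2\|T\|^2\ge0$, we have $\tilde f=(v^\top T)\rho^2+c\rho^{5/2}$. Hence $\tilde f$ is $C^2$ and $G$ is finite. The inequality $2|z_iz_j|\le z_i^2+z_j^2$ gives $z^\top Hz\le z^\top Gz$ on $D$ for all $z$, which proves concavity. The tangent plane inequality at $\xi_r$ then reads $\tilde f\le Q[\tilde f,G]$ on $D$.

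Part (b) is proved in Appendix A. ∎

Part (a) also covers references with $v_r=0$ or $T_r=0$. At these, $\tilde f$ and its gradient vanish, so $\tilde\Lambda$ is the single point $\xi_r$ whenever $G$ is positive definite.

### B. THRUST CONSTRAINT

The relaxation of [2] introduces a control $\Gamma$, substitutes it for $\|T\|$ in $J$ and in the mass equation, and replaces (3) by

$$\|T\|\le\Gamma,\qquad T_{\min}\le\Gamma\le T_{\max}. \tag{10}$$

Proposition 3 of [1] claims that, with (4) retained, every optimal solution has $\|T\|=\Gamma$. This claim is independent of the CFS theorem, and it is false in general. Step (A5) of its proof maximizes the Hamiltonian over all thrust directions, although (4) restricts them. We prove a weaker statement under additional hypotheses.

**Proposition 3:**

(a) There is a feasible instance of P1 with $\eta_{\max}=15^\circ$ whose relaxation has a strictly smaller optimal value.

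(b) Consider an optimal solution of the relaxation. Suppose that, for some $\sigma>0$, it satisfies $\|v(t)\|\ge\sigma(t_f-t)$ on $[0,t_f]$, and $v^\top T\le-(c+\sigma)\|v\|\|T\|$ almost everywhere on some final time interval. Then $\|T\|=\Gamma$ at almost every time at which $f(v,T)<0$.

**Proof:** Part (a) is proved in Sec. V, and part (b) in Appendix B.

## IV. FIXED POINTS OF THE SUCCESSIVE PROCEDURE

Discretize the relaxed problem on $N$ nodes by the trapezoidal rule, and collect the unknowns in a vector $Y$. With the problem labels of [1], the result is

**P3:** minimize $\ell^\top Y$ subject to

$$h(Y)=0,\qquad F_i(Y)\le0\quad(i=1,\dots,N-1),\qquad M_jY-b_j\in K_j. \tag{11}$$

Here $h$ collects the boundary conditions and the discrete dynamics, and it is differentiable for positive masses. The function $F_i$ is $f$ or $\tilde f$ evaluated at node $i$. Each $K_j$ is a half-line or a second-order cone.

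The convex subproblem **P2** at a reference $Y_r$ is obtained by three changes:

1. Replace $h$ by its linearization at $Y_r$.
2. Replace each $F_i$ by a model (5) with a positive semidefinite matrix. This may be $Q[f,E]$ if the reference velocity and thrust at node $i$ are nonzero, or $Q[\tilde f,A]$ with any $A\succeq0$, as in [1].
3. Add trust regions of positive radii centered at $Y_r$.

Call P2 *strictly feasible* if some point satisfies its equalities, satisfies its inequalities strictly, and places each conic expression in the interior of its cone.

We use the standard multiplier theorem [10, Sec. 5.9]: in a strictly feasible convex program with differentiable objective and inequality functions, affine equalities and affine constraints in proper cones, every minimizer satisfies the KKT conditions.

The next statement is Proposition 4 of [1]. The first-order matching argument of [4] proves it without forming a dual problem.

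**Proposition 4:** If P2 is strictly feasible and its reference $Y_r$ is a minimizer of it, then $Y_r$ is a KKT point of P3.

**Proof:** The multiplier theorem applies to P2 at $Y_r$. The trust regions are inactive at their center, so their multipliers vanish. Every other constraint function of P2 has the same value and derivative at $Y_r$ as its counterpart in P3. Thus $Y_r$ satisfies (11), and the remaining KKT conditions of P2 read

$$\ell+h'(Y_r)^\top\mu+\sum_i\nu_i\nabla F_i(Y_r)-\sum_jM_j^\top s_j=0,$$

$$\nu_i\ge0,\qquad \nu_iF_i(Y_r)=0,\qquad s_j\in K_j^*,\qquad s_j^\top(M_jY_r-b_j)=0,$$

where $K_j^*$ is the dual cone. These are the KKT conditions of P3. ∎

## V. A NUMERICAL COUNTEREXAMPLE

This section proves Proposition 3(a). In normalized units, take

$$g_0=m_0=1,\quad m_{dry}=0.5,\quad T_{\min}=0.95,\quad T_{\max}=2,\quad \eta_{\max}=15^\circ,$$

$$\alpha=10^{-5},\quad \beta=10^{-3},\quad r_0=199e,\quad v_0=-e.$$

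### A. TWO ADMISSIBLE DESCENTS

A vertical descent $v=-s(t)e$ with $s\ge0$ is produced by

$$T=\theta e,\qquad \theta=m(1-\dot s)-\beta s^2,\qquad \Gamma=\max\{T_{\min},|\theta|\},\qquad \dot m=-\alpha\Gamma.$$

Both profiles below have $|\dot s|\le\frac12$, $s\le10$ and $t_f\le398$. As long as $m\ge0.5$, they have $0<\theta\le\Gamma\le1.5$. Hence $m\ge1-1.5\cdot398\,\alpha>0.99$ throughout, and (4) and (10) hold.

First let $s$ decrease linearly from $1$ to $0$ in time $398$. The distance covered is $199$, and $\theta\ge0.99-0.001>T_{\min}$. So P1 is feasible.

Next let $s$ increase linearly from $1$ to $10$ in time $18$, and then decrease linearly to $0$ in time $20$. The distance covered is $99+100=199$. In the first phase $\theta\le0.5$, so $\Gamma=0.95$. The relaxed cost is therefore at most

$$0.95\cdot18+1.5\cdot20=47.1.$$

### B. A LOWER BOUND FOR P1

Take any feasible trajectory of P1, vertical or not. Almost everywhere on $\{v\ne0\}$, Eqs. (1), (3), (4) and $m\le1$ give

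$$\frac{d}{dt}\|v\|\le1-0.95\cos15^\circ<0.1.$$

Almost everywhere on $\{v=0\}$ this derivative is zero. Hence $\|v\|\le1+t/10$, and so $199\le t_f+t_f^2/20$. This forces $t_f>53$, and therefore $J\ge0.95\,t_f>50$.

The two optimal values differ. In particular, no minimizer of the relaxation has $\|T\|=\Gamma$ almost everywhere. ∎

## VI. CONCLUSION

Adding two squares to the AOA function produces a quadratic polynomial with a diagonal Hessian. This yields a convex feasible set at every reference with nonzero velocity and thrust, and the matrix (6) can take the place of both the Gersgorin bound and the unproved estimate in [1]. Under strict feasibility, fixed points of the resulting iteration are KKT points of the discretized relaxed problem. The equality $\|T\|=\Gamma$ is not automatic under the AOA constraint and should be checked on the computed solution.

## APPENDIX

### A. PROOF OF PROPOSITION 2(b)

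Here $k=1+c$. For a unit vector $u$, the point $(\|v_r\|u,\|T_r\|u)$ lies in $D$. The $vv$ block of $H$ at this point is

$$\|v_r\|^3\|T_r\|^5\big[(4+5c)I_3+(16+15c)uu^\top\big].$$

For $u=(2,1,1)/\sqrt6$, the first row of the bracket has positive entries with sum $76/3+25c>25k$. Permuting coordinates and exchanging the roles of $v$ and $T$ gives

$$G_{ii}>25k\|v_r\|^3\|T_r\|^5\quad(i\le3),\qquad G_{ii}>25k\|v_r\|^5\|T_r\|^3\quad(i\ge4). \tag{A1}$$

Put $a=v_r/\|v_r\|$ and $b=T_r/\|T_r\|$, and define

$$n=(a,b),\qquad \delta=\Big(\frac{\Delta v}{\|v_r\|},\frac{\Delta T}{\|T_r\|}\Big),\qquad \varphi=a^\top b+c,\qquad \gamma=(b+ca,\ a+cb).$$

Then $\varphi\le k$, $\|n\|^2=2$, $\gamma^\top n=2\varphi$ and $\|\gamma\|^2\le2k^2$. So $z=\gamma/k+4n$ satisfies

$$\|z\|^2\le34+16\varphi/k\le48+2\varphi/k. \tag{A2}$$

Let $q=Q[f,E]/(\|v_r\|\|T_r\|)$ and $\tilde q=Q[\tilde f,G]/(\|v_r\|\|T_r\|)^5$. They agree at $\delta=0$. For $\delta\ne0$, Eqs. (5), (6) and (A1) give

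$$q=\varphi+\gamma^\top\delta+\frac k2\|\delta\|^2,\qquad \tilde q>\varphi+(\gamma+4\varphi n)^\top\delta+\frac{25k}2\|\delta\|^2.$$

By (A2) and the Cauchy–Schwarz inequality,

$$\tilde q-\Big(1-\frac\varphi k\Big)q>\frac{\varphi^2}k+\varphi z^\top\delta+\Big(12k+\frac\varphi2\Big)\|\delta\|^2\ge\frac1k\Big(\varphi+\frac k2z^\top\delta\Big)^2\ge0.$$

Since $1-\varphi/k\ge0$, the inequality $\tilde q\le0$ forces $q<0$. Thus $\tilde\Lambda\subseteq\Lambda$. ∎

### B. PROOF OF PROPOSITION 3(b)

Suppose the claim fails. Then there are a time $t_1<t_f$ in the final interval and a set $S\subseteq[0,t_1]$ of positive measure on which $\Gamma-\|T\|$ and $-f(v,T)$ both exceed a positive constant. We use this slack to shorten the flight.

For $t\le t_1$ and $\hat v$ near $v(t)$, let $R(t,\hat v)$ be the rotation of least angle that takes the direction of $v(t)$ to that of $\hat v$. It is smooth in $\hat v$, uniformly in $t$, because $\|v\|$ is bounded away from zero on $[0,t_1]$. For $t>t_1$, put $R=I_3$.

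Let $\varepsilon$ be small, and let $u$ be a small bounded measurable function that vanishes outside $S$. Solve the relaxed dynamics on $[0,t_f]$ from the given initial state, with all right sides multiplied by $1-\varepsilon$, with the same $\Gamma$, and with thrust

$$\hat T=R(t,\hat v)(T+u).$$

Denote the solution by $(\hat r,\hat v,\hat m)$. At $\varepsilon=0$ and $u=0$ it is the optimal trajectory. Its linearization in $u$ there is

$$\delta\dot r=\delta v,\qquad \delta\dot v=B(t)\,\delta v+u/m,$$

with $B$ bounded and measurable.

The map $u\mapsto(\delta r,\delta v)(t_f)$ is onto $\mathbb R^6$, by the adjoint argument familiar from lossless convexification [2]. Indeed, a vector orthogonal to its range is the terminal value of a solution of

$$\dot p_1=0,\qquad \dot p_2=-p_1-B^\top p_2$$

with $p_2=0$ almost everywhere on $S$. Then $\dot p_2=0$ almost everywhere on $S$, so $p_1=0$. Uniqueness for linear equations now gives $p_2\equiv0$.

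Restrict $u$ to a six-dimensional subspace on which this map is invertible. The endpoint is a $C^1$ function of $(\varepsilon,u)$. For small $\varepsilon>0$, the implicit function theorem therefore gives $u=O(\varepsilon)$ with $\hat r(t_f)=\hat v(t_f)=0$.

It remains to check the path constraints for small $\varepsilon$. The slack on $S$ gives $\|\hat T\|=\|T+u\|\le\Gamma$. On $[0,t_1]$ it also gives

$$f(\hat v,\hat T)=\frac{\|\hat v\|}{\|v\|}f(v,T+u)\le0.$$

On $(t_1,t_f]$, the difference $\hat v-v$ has derivative $O(\varepsilon)$ and vanishes at $t_f$. Since $\|v\|\ge\sigma(t_f-t)$, it follows that $\|\hat v-v\|=O(\varepsilon)\|v\|$. As $\hat T=T$ on this interval,

$$f(\hat v,\hat T)\le\big(-\sigma+O(\varepsilon)\big)\|v\|\|T\|\le0.$$

Rescaling time by $1-\varepsilon$ now gives an admissible relaxed trajectory with a larger final mass and cost $(1-\varepsilon)J$. This contradicts optimality. ∎
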